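\documentclass[aps,pre,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RB}{I_{\mathrm{RB}}}
\newcommand{\RBb}{\tilde I_{\mathrm{RB}}}
\newcommand{\Ig}{I_{\mathrm{grp}}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Kak}{\mathrm{Kak}}

\begin{document}
\title{Redundancy bottleneck for Gaussian sources:\\ redundant groups and the Kakeya problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The redundancy bottleneck (RB) asks how much can be learned about a target from one of several sources while leaking at most $R$ nats about which source was used. One strategy is to name a group that contains the source, report the Blackwell redundant information of that group, and convert any spare rate into prediction one for one. We bound how much better any other strategy can do, for a $d$-dimensional Gaussian target observed by finitely many sources in additive Gaussian noise that is no larger than the signal. Group strategies match the RB once their rate is raised from $R$ to $2R+O(d\log d)$, whatever the number and precision of the sources. The factor $2$ is optimal as $d\to\infty$. To leading order in the logarithm of the signal-to-noise ratio, it can be replaced by $1$ for $d\le3$, but not for $d\ge5$. We also show that the Kakeya conjecture in $\R^d$, in its constant-density form for tubes, is equivalent to a statement about the RB: to the same order, no fully informative report is more anonymous than the raw observation.
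\end{abstract}
\maketitle

\section{Introduction}

When many sensors, neural populations, or data sets describe the same target, one would like to know which of them say the same thing. The \emph{partial information decomposition} (PID) \cite{WB} approaches this question through the notion of redundancy. \emph{Blackwell redundancy} \cite{K22} is the largest amount of information about the target carried by a channel that every source can simulate exactly.

Exact simulation by every source is a severe demand. Kolchinsky \cite{K24} relaxed it by making the identity of the source a random variable and allowing $R$ units of information about it to leak. The result is the \emph{redundancy bottleneck} (RB), a relative of the information bottleneck \cite{TPB}. He showed on examples that the RB picks out subsets of redundant sources, and he listed continuous variables as a direction for future work. This raises a structural question. Is the approximate redundancy measured by the RB accounted for by the exact redundancy of groups of sources, or does it contain something else?

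Gaussian systems are the natural continuous setting in which to ask. For them, the information bottleneck is solved by Gaussian channels \cite{Chechik}, and several bivariate PIDs have been worked out \cite{Barrett,VS}. The closest earlier result is Ref.~\cite{K26}, which expresses Gaussian Blackwell redundancy as a log-determinant program. That result gives the point $R=0$ of the RB curve. To our knowledge, the rest of the curve has not been characterized.

In this paper, we compare the whole RB curve with what groups achieve. The target is a $d$-dimensional Gaussian, and each of finitely many sources observes it in additive Gaussian noise that is no larger than the signal. Our main result is that groups reproduce the RB curve up to a factor of two in rate and an additive constant that depends only on $d$. If prediction is measured without telling the decoder which source was used, the factor of two disappears. For the original RB, it is optimal as $d\to\infty$. At high signal-to-noise ratio (SNR), groups give the RB curve to leading order when $d\le3$, and they can fail to do so when $d\ge5$. We leave $d=4$ open.

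These results come from a connection with the \emph{Kakeya problem}, which asks how much thin tubes with different directions can overlap. The posterior of a Gaussian source is concentrated on an ellipsoid, and a report hides the source when the ellipsoids compatible with it overlap heavily. We use the polynomial method of Guth \cite{Guth} in general dimension and the theorem of Wang and Zahl \cite{WZ} in three dimensions. The connection runs both ways: we show that a form of the Kakeya conjecture is equivalent to a high-SNR formula for the rate at which the RB curve saturates. Information-theoretic language has been applied to the Kakeya problem before, through entropy forms of its arithmetic version \cite{GR} and through Kolmogorov complexity \cite{PZ}. Here, the geometric problem appears inside an existing measure of redundancy.

Section~\ref{sec:bg} gives background. Section~\ref{sec:groups} compares the RB with groups, Section~\ref{sec:sat} treats saturation, and Section~\ref{sec:disc} discusses open questions. Proofs are collected in the Appendix.

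\section{Background}\label{sec:bg}

Information is measured in nats. We write $\Id$ for the identity matrix, $\preceq$ for the positive semidefinite order, $\B$ for the unit ball, and $|W|$ for the volume of a set $W$.

\subsection{Redundancy Bottleneck}

Consider a target $Y$ and sources $X_1,\dots,X_n$. An index $S$ is drawn from a full-support distribution $\nu$, independently of $Y$, and $Z=X_S$ is observed. A \emph{bottleneck variable} is any $Q$, with values in a standard Borel space, that obeys the Markov condition $Q-(Z,S)-Y$. The RB is \cite{K24}
\begin{equation}
\RB(R)=\sup_Q\{I(Q;Y|S):\ I(Q;S|Y)\le R\}.
\end{equation}
We call $I(Q;Y|S)$ the \emph{prediction} and $I(Q;S|Y)$ the \emph{leakage}. The function $\RB$ is non-decreasing and concave, and its largest value is $\Imax=I(Z;Y|S)$ \cite{K24}. We also consider the variant in which the decoder does not know $S$,
\begin{equation}
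\RBb(R)=\sup_Q\{I(Q;Y):\ I(Q;S|Y)\le R\}.
\end{equation}

A \emph{group} is a nonempty set $A\subseteq\{1,\dots,n\}$. Its Blackwell redundancy $I_\cap(A)$ is the largest $I(Q;Y)$ over channels from $Y$ to $Q$ that can be obtained by stochastic processing of $X_s$ for every $s\in A$. Both curves above start at $I_\cap(\{1,\dots,n\})$ \cite{K24}.

\subsection{Gaussian Sources}

By a \emph{Gaussian system} of dimension $d$ and precision $\delta\in(0,1/2]$, we mean a target $Y\sim\mathcal N(0,\Id)$ in $\R^d$, a distribution $\nu$, and finitely many sources
\begin{equation}
X_s=Y+N_s,\quad N_s\sim\mathcal N(0,\Sigma_s),\quad
\delta^2\Id\preceq\Sigma_s\preceq\Id,\label{eq:model}
\end{equation}
with $N_s$ independent of $Y$. We put $L=\ln(1/\delta)$. The symbols $C$ and $c$ denote positive constants that depend only on $d$. The symbol $o(L)$ denotes a function of $d$ and $\delta$ alone whose ratio to $L$ vanishes as $\delta\to0$. In particular, all error terms are uniform in $n$, $\nu$, $\Sigma_s$, and $R$.

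The posterior covariance $K_s=(\Id+\Sigma_s^{-1})^{-1}$ satisfies $\Sigma_s/2\preceq K_s\preceq\Id/2$. By Theorem 2 and Eq.~(8) of Ref.~\cite{K26},
\begin{equation}
I_\cap(A)=\max\{\tfrac12\ln\det M:\ \Id\preceq M\preceq K_s^{-1}\ \forall s\in A\}.\label{eq:logdet}
\end{equation}
Let $\psi(A)$ be the same maximum with $\Id\preceq M$ weakened to $0\prec M$. If $M$ is feasible for $\psi(A)$, then $\Id+M/2$ is feasible in Eq.~\eqref{eq:logdet}, because $K_s^{-1}\succeq2\Id$. Hence
\begin{equation}
\psi(A)-\tfrac d2\ln2\le I_\cap(A)\le\psi(A).\label{eq:psi}
\end{equation}
Taking $\Gamma_A=2M^{-1}$ for the $M$ that attains $\psi(A)$, we also get
\begin{equation}
\Gamma_A\succeq\Sigma_s\ \ \forall s\in A,\qquad
I_\cap(A)\le-\tfrac12\ln\det\Gamma_A+C.\label{eq:Gamma}
\end{equation}
Thus a group is highly redundant when its noise ellipsoids fit inside one ellipsoid of small volume.

\subsection{The Kakeya Problem}

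A \emph{$\delta$-tube} is the $\delta$-neighborhood of a unit segment. For $d\ge2$, there are compact sets of volume zero that contain a unit segment in every direction \cite{Bes}. The Kakeya conjecture says that this compression is smaller than any power of $\delta$. We use the following constant-density form.

\smallskip\noindent
$\Kak(d)$: \emph{For all $\epsilon,\lambda>0$ there is $c_{\epsilon,\lambda}>0$ such that the following holds for $0<\delta\le1/2$. If $T_1,\dots,T_k\subset\R^d$ are $\delta$-tubes whose axes make pairwise angles at least $\delta$, and $|B\cap T_i|\ge\lambda|T_i|$ for all $i$, then $|B|\ge c_{\epsilon,\lambda}\,\delta^\epsilon k\delta^{d-1}$.}
\smallskip

This holds for $d=2$ \cite{Cordoba} and $d=3$ \cite{WZ}. Solutions of the Kakeya conjecture in higher dimensions have recently been announced; see Ref.~\cite{OAI} and the discussion in Ref.~\cite{Kul}. Our proofs do not use them.

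We will need the following stronger result in $\R^3$. Tubes are \emph{essentially distinct} if any two share at most half of their volume.

\smallskip\noindent
\textbf{Wang--Zahl theorem} \cite[Corollary 1.10]{WZ}. \emph{For each $\epsilon>0$ there is $a$ such that the following holds for small $\delta$. Let $T_1,\dots,T_k$ be essentially distinct $\delta$-tubes in the unit ball of $\R^3$, such that each convex set $W$ contains at most $b|W|/|T_1|$ of them. If $|B\cap T_i|\ge\lambda|T_i|$ for all $i$, then $|B|\ge\delta^\epsilon\lambda^ak|T_1|/b$.}

\section{Redundant Groups}\label{sec:groups}

\subsection{The Group Curve}

Suppose that the source announces a random group $A\ni S$ and then simulates the optimal redundant channel of $A$. The leakage is $I(A;S)$ and the prediction is $\E I_\cap(A)$. The best such strategy achieves
\begin{equation}
G(R)=\max_{p_{A|S}}\{\E I_\cap(A):\ S\in A,\ I(A;S)\le R\}.\label{eq:G}
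\end{equation}
When the decoder knows $S$, each spare nat of leakage can be turned into a nat of prediction, until $\Imax$ is reached (Lemma~\ref{lem:slope}). This leads to the \emph{group curve}
\begin{equation}
\Ig(R)=\min\Big\{\Imax,\ \max_{0\le r\le R}[G(r)+R-r]\Big\}.
\end{equation}

Equation~\eqref{eq:G} is a finite rate--distortion problem, so it is convex, unlike the RB. For fixed $d$, it also has polynomial size. Indeed, by Helly's theorem, the unique optimizer $M_A$ of Eq.~\eqref{eq:logdet} is already the optimizer for a subgroup of at most $d(d+1)/2+1$ sources. Replacing $A$ by $\{s:M_A\preceq K_s^{-1}\}$ preserves $I_\cap(A)$ and does not increase $I(A;S)$. Therefore $n^{d(d+1)/2+1}$ groups suffice.

\subsection{Arbitrary Dimension}

Our main result is a converse that applies to all bottleneck variables, Gaussian or not.

\begin{thm}\label{thm:main}
Let $0<\gamma\le1$ and $\Delta=d\ln(250d^3/\gamma^2)$. For every Gaussian system \eqref{eq:model} and every $R\ge0$,
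\begin{align}
G(R)&\le\RBb(R)\le G(R+\gamma)+\Delta,\label{eq:mainA}\\
\Ig(R)&\le\RB(R)\le\Ig(2R+\gamma+\Delta).\label{eq:mainB}
\end{align}
\end{thm}

The curves can be as large as $dL$, while $\Delta$ depends neither on $L$ nor on $n$. The proof extracts the groups from the bottleneck variable. Given $Q$ and the true value of $Y$, the sources that remain plausible are redundant in the exact Blackwell sense, and on average their redundancy is at least $I(Q;Y)-\Delta$.

The restriction $\Sigma_s\preceq\Id$ enters only through Eq.~\eqref{eq:psi}. For arbitrary linear Gaussian sources with $K_s\succ0$, the upper bounds hold with $\psi$ in place of $I_\cap$. The lower bounds hold with $\psi$ at a cost of $\frac d2\ln2$ in both leakage and prediction (see the Appendix).

The factor of two in Eq.~\eqref{eq:mainB} cannot be lowered uniformly in the dimension.

\begin{thm}\label{thm:sharp}
For each $d\ge4$ and $\delta\le1/2$, there is a Gaussian system with $\RB(L+C)\ge2L$ and
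\[
\Ig(R)\le\frac{d}{d-2}R+C\quad\text{for all }R\ge0.
\]
\end{thm}

Hence a bound $\RB(R)\le\Ig(aR+o(L))$ can hold for all Gaussian systems of dimension $d\ge4$ only if $a\ge2-4/d$. This exceeds $1$ when $d\ge5$.

\subsection{Dimension at Most Three}

For targets such as positions in space, the factor is not needed.

\begin{thm}\label{thm:low}
For Gaussian systems of dimension $d\le3$ and all $R\ge0$,
\[
\Ig(R)\le\RB(R)\le\Ig(R+o(L)).
\]
\end{thm}

In these dimensions, the RB curve drawn in units of $L$ is asymptotically determined by $\nu$ and the Blackwell redundancies of groups. For $d=2,3$, the error cannot be replaced by a constant (Section~\ref{sec:sat}).

\subsection{Examples}

In both examples, $\nu$ is uniform and source $s$ is precise in all directions except that of a unit vector $v_s$:
\begin{equation}
\Sigma_s=\delta^2\Id+(1-\delta^2)v_sv_s^\top.\label{eq:needle}
\end{equation}
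One may think of a camera with poor depth perception.

\smallskip\noindent\textbf{Example 1.}
Let $d\ge2$, and let the $v_s$ form a maximal $\delta$-separated set of directions. The ellipsoid $2\Gamma_A^{1/2}\B$ contains a cone of angle $\delta$ around each $v_s$ with $s\in A$, so its volume is at least $c\,\nu(A)$. Since $I(A;S)\ge-\E\ln\nu(A)$, Eq.~\eqref{eq:Gamma} gives $\Ig(R)\le R+C$. Groups gain almost nothing here. Theorem~\ref{thm:main} then gives $\RB(R)\le2R+C$, and Theorem~\ref{thm:low} gives $\RB(R)\le R+o(L)$ for $d\le3$.

\smallskip\noindent\textbf{Example 2.}
Now restrict the cameras to a light cone. Take $v_s=(\omega_s,1)/\sqrt2$, where the $\omega_s$ form a maximal $\delta$-separated subset of the unit sphere in $\R^{d-1}$. Let
\begin{equation}
Q=Z+(u,0),\label{eq:Qcone}
\end{equation}
where $u\in\R^{d-1}$ is a uniformly random unit vector orthogonal to $\omega_S$. For every source, the error $Q-Y$ lies close to the same hyperboloid $|x|^2=1+t^2$. A decoder who knows $S$ can place the error on a cylinder of codimension two. This yields prediction about $2L$ for leakage about $L$, which no group strategy matches when $d\ge5$. This is the system of Theorem~\ref{thm:sharp}. Ruled quadrics are a known obstruction in the Kakeya problem \cite{GZ}, and the example is modeled on them.

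\section{Saturation of the RB Curve}\label{sec:sat}

Let $R^*=\inf\{R:\RB(R)=\Imax\}$ be the rate needed for full prediction. The raw observation $Q=Z$ shows that $R^*\le I(Z;S|Y)$ \cite{K24}. Can a source be much more anonymous than this without losing any information?

\begin{thm}\label{thm:kak}
Let $d\ge2$. Then $\Kak(d)$ holds if and only if the Gaussian systems of dimension $d$ satisfy
\begin{equation}
R^*\ge I(Z;S|Y)-o(L).\label{eq:sat}
\end{equation}
In either case, $I(Z;S|Y)-R^*$ is unbounded over these systems.
\end{thm}

The unbounded gain has a simple form. Each source adds a fixed offset to its observation, with the offsets chosen so that the noise ellipsoids form a Besicovitch set.

Groups cannot imitate this gain. We show in the Appendix that
\begin{equation}
\Ig(R)=\Imax\quad\Longrightarrow\quad R\ge I(Z;S|Y)-C.\label{eq:grpsat}
\end{equation}
So the error in Theorem~\ref{thm:low} must be unbounded for $d=2,3$. Moreover, the conclusion of Theorem~\ref{thm:low} in any dimension $d\ge2$ implies Eq.~\eqref{eq:sat}, and hence $\Kak(d)$. Any proof of that theorem for $d=3$ therefore proves $\Kak(3)$.

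\section{Discussion}\label{sec:disc}

For the Gaussian systems \eqref{eq:model}, we have shown that approximate redundancy is the exact redundancy of groups, up to a factor of two in rate and a constant. This supports the use of the RB as a tool for finding redundant subsets. It also brackets a nonconvex, infinite-dimensional optimization by a finite convex one.

Several questions remain. The first is whether Theorem~\ref{thm:low} holds for $d=4$, where Example 2 gives no obstruction. More generally, for $d\ge4$ we only know that the best factor at high SNR lies between $2-4/d$ and $2$.

The second concerns the constant $\Delta$, which we have not optimized and which limits Theorem~\ref{thm:main} to fairly precise sources. It would be useful to know whether $O(d)$ is possible.

Finally, one may consider nonlinear sources. Their posteriors concentrate near curved sets, so their RB should be related to curved versions of the Kakeya problem.

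\section*{Appendix}

We write $H$ for Shannon entropy and $h$ for differential entropy. Constants may also depend on parameters $\epsilon,\lambda$ that are fixed within a proof. The chain rule and the independence of $S$ and $Y$ give
\begin{equation}
\begin{gathered}
I(Q;Y|S)-I(Q;S|Y)=I(Q;Y)-I(Q;S),\\
I(Q;S|Y)=I(Q,Y;S).
\end{gathered}\label{eq:chain}
\end{equation}
Finite quantizations of $Q$ do not increase the leakage, and they approximate $I(Q;Y|S)$ and $I(Q;Y)$ arbitrarily well. In upper bounds we therefore assume that $Q$ takes finitely many values.

By a \emph{mixture} we mean a random vector
\[
Y=m+K^{1/2}\xi,
\]
where $\xi$ is standard normal and independent of $(m,K)$, the matrix $K\succ0$ takes finitely many values, and $\E|m|^2<\infty$. We write $f$ for its density. Given $Q=q$, the target is a mixture with $m=\E[Y|S,Z]$ and $K=K_S$. In that case $\delta^2\Id/2\preceq K\preceq\Id$, which implies $f\le\delta^{-d}$.

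\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{lem}\label{lem:slope}
If some $Q$ has prediction $g$ and leakage $r\le R$, then $\RB(R)\ge\min\{\Imax,g+R-r\}$.
\end{lem}

\begin{proof}
By functional representation \cite{Kall}, there is a variable $U$, independent of $(S,Q)$, such that $Z$ is a function of $(S,Q,U)$. Draw $U$ from its conditional law given $(S,Q,Z)$. Then $(Q,U)$ is a bottleneck variable with prediction $\Imax$. Since $I(Q,U;S)=I(Q;S)$ and $I(Q,U;Y)\ge I(Q;Y)$, Eq.~\eqref{eq:chain} bounds its leakage by $r+\Imax-g$. The claim follows from the concavity of $\RB$.
\end{proof}

For the lower bounds, draw $A$ from $p_{A|S}$, and process $Z$ into the output $Q_A$ of the optimal redundant channel of $A$. The law of $Q_A$ given $(A,Y)$ does not depend on $S$. Hence $Q=(A,Q_A)$ has leakage $I(A;S)$, and $I(Q;Y)=I(Q;Y|S)=\E I_\cap(A)$. Together with Lemma~\ref{lem:slope}, this proves both lower bounds.

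The upper bounds rest on the next lemma. It is an entropy version, for ellipsoids of arbitrary shapes, of the box estimate of Guth \cite{Guth}. The idea of comparing a bisecting polynomial with its intersections with lines is his. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lem}\label{lem:box}
For every mixture in $\R^d$, there is a measurable field of matrices $\Phi(y)$ with positive determinant such that
\begin{align*}
\E\|\Phi(Y)K^{1/2}\|_F&\le2,\\
\E\ln\det\Phi(Y)&\ge-h(Y)-d\ln(4d^3).
\end{align*}
\end{lem}

\begin{proof}
\emph{Choice of $\Phi$.} Fix $y$, and write $\E_y$ for expectation given $Y=y$. As in the construction of Lewis \cite{Lewis}, minimize the norm $\E_y\|\Phi K^{1/2}\|_F$ subject to $\det\Phi=1$. Rescale the minimizer so that this norm equals $1$. Stationarity under $\Phi\mapsto e^{tX}\Phi$ for traceless $X$ gives
\[
\E_y\frac{\Phi K\Phi^\top}{\|\Phi K^{1/2}\|_F}=\frac{\Id}{d}.
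\]
For a unit vector $u$, we have $|K^{1/2}\Phi^\top u|\le\|\Phi K^{1/2}\|_F$, so
\[
\E_y|K^{1/2}\Phi^\top u|\ge\E_y\frac{|K^{1/2}\Phi^\top u|^2}{\|\Phi K^{1/2}\|_F}=\frac1d.
\]
The density $f$ and the posterior probabilities of the finitely many values of $K$ are positive and continuous in $y$. We can therefore partition $\R^d$ into countably many cubes $D_j$, with matrices $\Phi_j$ and numbers $f_j$, such that for all $y\in D_j$ and $w\in\R^d$,
\begin{equation}
\begin{gathered}
f_j\le f(y)\le2f_j,\qquad\E_y\|\Phi_jK^{1/2}\|_F\le2,\\
\E_y|K^{1/2}w|\ge|\Phi_j^{-\top}w|/(2d).
\end{gathered}\label{eq:cells}
\end{equation}
Set $\Phi=\Phi_j$ on $D_j$. This gives the first claim.

\emph{A bisecting polynomial.} Keep finitely many of the cubes. Let $k$ be a large integer, and put $t_j=k(f_j/\det\Phi_j)^{1/d}$. Pack $D_j$ with translates of the parallelepiped $t_j^{-1}\Phi_j^{-1}(0,1)^d$, so that they cover a fraction of $D_j$ that tends to $1$ as $k\to\infty$. Each has volume $1/(k^df_j)$, so their total number is at most $k^d\sum_jf_j|D_j|\le k^d$.

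The polynomial ham sandwich theorem \cite{ST} states that fewer than $\binom{p+d}{d}$ bounded open sets can be simultaneously bisected by a nonzero polynomial of degree at most $p$. Since $\binom{dk+d}{d}>k^d$, some polynomial $P$ of degree at most $dk$ bisects every parallelepiped. Let $\mathcal Z$ be the reduced boundary of $\{P>0\}$, with unit normal $\mathbf n$ and area measure $\sigma$. Consider
\[
J=\int_{\mathcal Z}f(y)\,\E_y|K^{1/2}\mathbf n|\,d\sigma
=\E\int_{\mathcal Z}\varphi_{m,K}\,|K^{1/2}\mathbf n|\,d\sigma,
\]
where $\varphi_{m,K}$ is the density of $\mathcal N(m,K)$.

\emph{Upper bound.} The substitution $y=m+K^{1/2}x$ turns the last integral into $\int_{\mathcal Z'}\varphi_{0,\Id}\,d\sigma$, where $\mathcal Z'$ lies in a hypersurface of degree at most $dk$. Use $1\le\sum_i|\mathbf n_i|$, and project the $i$th term along the $i$th axis. Almost every line in that direction meets $\mathcal Z'$ at most $dk$ times, so each term is at most $dk/\sqrt{2\pi}$. Hence $J\le d^2k/\sqrt{2\pi}$.

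\emph{Lower bound.} A subset of the open unit cube with volume $1/2$ has relative perimeter at least $1$ \cite{Had}. After an affine change of variables, this says that $\int_{\mathcal Z\cap F}|\Phi_j^{-\top}\mathbf n|\,d\sigma\ge t_j|F|$ for each parallelepiped $F\subset D_j$. By Eq.~\eqref{eq:cells},
\[
\liminf_{k\to\infty}\frac Jk\ge\frac1{2d}\sum_jf_j|D_j|\,(f_j/\det\Phi_j)^{1/d}.
\]
The sum is therefore at most $d^3$, and this remains true when all cubes are included. Since $f\le2f_j$ on $D_j$,
\[
\E\big[(f(Y)/\det\Phi(Y))^{1/d}\big]\le4d^3.
\]
Jensen's inequality gives the second claim.
\end{proof}

Let $Q$ have leakage at most $R$. Apply Lemma~\ref{lem:box} given each value of $Q$, and write $\Phi=\Phi(Q,Y)$. Define
\begin{gather*}
\ell=\big\lceil\gamma^2\|\Phi K_S^{1/2}\|_F/8\big\rceil,\qquad
M=\Big(\frac{\gamma^2}{8\ell}\Big)^2\Phi^\top\Phi,\\
A=\{s:M\preceq K_s^{-1}\}.
\end{gather*}
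Then $S\in A$. The nonnegative integer $\ell-1$ has mean at most $\eta=\gamma^2/4$. Comparison with a geometric law, and the bound $\ln(1+x)\le\sqrt x$, give
\[
H(\ell)\le\ln(1+\eta)+\eta\ln(1+1/\eta)\le\gamma.
\]
Since $A$ is a function of $(Q,Y,\ell)$, Eq.~\eqref{eq:chain} gives $I(A;S)\le R+\gamma$. So the joint law of $(A,S)$ is feasible for $G(R+\gamma)$. Using $\E\ell\le5/4$,
\begin{align*}
\E\psi(A)&\ge\E\ln\det\Phi-d\ln(10/\gamma^2)\\
&\ge I(Q;Y)-d\ln\big(40\sqrt{2\pi e}\,d^3/\gamma^2\big).
\end{align*}
Equation~\eqref{eq:psi} and $40\sqrt{4\pi e}<250$ now prove Eq.~\eqref{eq:mainA}. By Eq.~\eqref{eq:chain},
\[
I(Q;Y|S)\le I(Q;Y)+R\le G(R+\gamma)+R+\Delta.
\]
Taking $r=R+\gamma$ in the definition of $\Ig(2R+\gamma+\Delta)$ proves Eq.~\eqref{eq:mainB}. \qed

\smallskip
For arbitrary linear Gaussian sources, the bound on $\E\psi(A)$ is unchanged. For the lower bounds, let $M$ attain $\psi(A)$, and report $A$ together with $Q'=m+M^{-1/2}\xi'$, where $\xi'$ is a fresh standard normal. Given $A$, the error $Q'-Y$ has covariance at most $2M^{-1}$, and its entropy given $(S,Y)$ is at least that of $\mathcal N(0,M^{-1})$. Thus the leakage is at most $I(A;S)+\frac d2\ln2$, and $I(A,Q';Y)\ge\E\psi(A)-\frac d2\ln2$.

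\subsection*{Proof of Theorem~\ref{thm:sharp}}

We use the system of Example 2.

\emph{The RB curve.} For the variable \eqref{eq:Qcone}, put $D=Q-Y$. The pair $(D,S)$ is independent of $Y$. So the leakage is $h(D)-h(D|S)$, and the prediction is at least $h(Y)-h(D|S)$.

We can write $D=(u+\tau\omega_S,\tau)+\delta\xi$, with $\tau$ a centered normal of variance at most $1$. The first term is a zero of the Lipschitz function $\rho(x,t)=|x|-\sqrt{1+t^2}$, so $\E|\rho(D)|\le C\delta$. In polar coordinates, $\int e^{-|t|-|\rho(x,t)|/\delta}\,dx\,dt\le C\delta$. Bounding $h(D)$ by the cross-entropy with this normalized density gives $h(D)\le-L+C$.

Given $S=s$, split $D$ along $v_s$, along $(\omega_s,-1)/\sqrt2$, and along $\omega_s^\perp\cong\R^{d-2}$. The three parts are independent, with the laws of $\mathcal N(0,1)$, $\mathcal N(0,\delta^2)$, and $u+\delta\xi$. The first $d-3$ coordinates of $u$ have finite differential entropy, and the noise in the last coordinate contributes at least $-L$. Hence $h(D|S)\ge-2L-C$.

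So the leakage is at most $L+C$, and prediction exceeds leakage by at least $L-C$. Since $\Imax\ge(d-1)L$, Lemma~\ref{lem:slope} gives $\RB(L+C)\ge2L$.

\emph{The group curve.} Let $\Omega$ be the set of points of the unit sphere of $\R^{d-1}$ within distance $\delta$ of $\{\omega_s:s\in A\}$. Its area satisfies $\sigma(\Omega)\ge c\,\nu(A)$. The ellipsoid $2\Gamma_A^{1/2}\B$ contains the origin and $(\omega,1)/\sqrt2$ for all $\omega\in\Omega$. Thus $\sqrt{\det\Gamma_A}\ge c|\mathrm{conv}\,\Omega|$.

We next use a standard consequence of curvature (cf.\ Ref.~\cite{Ob}),
\begin{equation}
\sigma(\Omega)\le C|\mathrm{conv}\,\Omega|^{(d-2)/d}.\label{eq:curv}
\end{equation}
To check it, enclose $\Omega$ in a rectangular box with sides $a_j$ and volume $V\le C|\mathrm{conv}\,\Omega|$, and align the coordinates with the box. For $t>0$, the part of $\Omega$ where the $j$th coordinate has modulus at least $t/a_j$ has area at most $2V/t$, by projection along that axis. The cone from the origin over the rest of $\Omega$ lies in a box of volume $(2t)^{d-1}/V$, so the rest has area at most $Ct^{d-1}/V$. The choice $t=V^{2/d}$ proves Eq.~\eqref{eq:curv}.

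With Eq.~\eqref{eq:Gamma}, we obtain $I_\cap(A)\le-\frac d{d-2}\ln\nu(A)+C$. Since $I(A;S)\ge-\E\ln\nu(A)$, we have $G(r)\le\frac d{d-2}r+C$. The same bound follows for $\Ig$. \qed

\subsection*{Proof of Theorem~\ref{thm:low}}

We turn the Wang--Zahl theorem into a statement about the entropy of mixtures. Related passages between tubes and prisms, and a factoring through convex sets like the one in Lemma~\ref{lem:cluster}, appear in Sections 4 and 5 of Ref.~\cite{WZ}.

We use two elementary facts. First, let $Y\sim\mathcal N(m,K)$, and let $F\subset rK^{1/2}\B$ have positive volume. Then
\begin{equation}
\E\frac{|B\cap(Y+F)|}{|F|}\ge e^{-r^2}\Pr(Y\in B)^2.\label{eq:shift}
\end{equation}
Indeed, for $w\in F$, the likelihood ratio of $Y$ with respect to $Y+w$ has second moment at most $e^{r^2}$. Cauchy--Schwarz gives $\Pr(Y\in B)^2\le e^{r^2}\Pr(Y+w\in B)$, and we average over $w$.

Second, for each fixed ball there is a \emph{net} of at most $\delta^{-C}$ ellipsoids, with volumes between $c\delta^3$ and $C$, that has the following property. Every convex subset $W$ of the ball that contains a ball of radius $\delta/2$ lies in a member of volume at most $C|W|$. To build it, enlarge the John ellipsoid of $W$ by a constant factor and round its parameters to multiples of $\delta^C$.

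For a mixture, write $\mathcal E=m+K^{1/2}\B$.

\begin{lem}\label{lem:frost}
Consider a mixture in $\R^3$ with $|m|\le1$, $\delta^2\Id/2\preceq K\preceq\Id$, and operator norm $\|K\|>1/4$. If $\Pr(\mathcal E\subset W)\le\mu|W|$ for all convex $W$, then $h(Y)\ge-\ln\mu-o(L)$.
\end{lem}

\begin{proof}
Fix $\epsilon>0$ and let $B=\{f>\mu\delta^{-2\epsilon}\}$, so that $|B|\le\delta^{2\epsilon}/\mu$. We show that $\Pr(Y\in B)<\epsilon$ when $\delta$ is small in terms of $\epsilon$. This suffices, since $f\le\delta^{-3}$ and $\mu\ge1/|2\B|$ then give $\E\ln(f(Y)/\mu)\le5\epsilon L+C$. Suppose that $\Pr(Y\in B)\ge\epsilon$.

\emph{A random tube.} Let $v=K^{1/2}\zeta$ for a fresh standard normal $\zeta$. Let $T$ be the $\delta$-tube around the segment from $Y$ to $Y+v/|v|$. Given $(m,K)$, the event $\{|\zeta|\le2,\ |v|\ge1/2\}$ has probability at least $c$, and on it $T-Y\subset6K^{1/2}\B$. By Eq.~\eqref{eq:shift} and Jensen's inequality, the expectation of $|B\cap T|/|T|$ over this event is at least $3\lambda$, where $\lambda>0$ depends only on $\epsilon$. Choose $r$ with $\Pr(|\xi|>r)\le\lambda$. Then
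\[
\mathcal G=\{|\zeta|\le2,\ |\xi|\le r,\ |B\cap T|\ge\lambda|T|\}
\]
has probability at least $\lambda$. On $\mathcal G$, the tube lies in $(r+3)\B$.

\emph{The tube does not concentrate.} We claim that for convex $W$,
\begin{equation}
\Pr(\mathcal G,\ T\subset W)\le CL\mu|W|.\label{eq:tubefrost}
\end{equation}
We may assume that $W$ is bounded and contains a $\delta$-tube. The orthogonal projection of $W$ along the axis of that tube has area at most $3|W|$. Follow this projection by the affine map that sends the outer John ellipse of the image to the unit disc. Call the composition $\Pi$, and its linear part $\Pi_0$. Then $\|\Pi_0\|\le1/\delta$, and every planar rectangle $F$ satisfies
\begin{equation}
|\Pi^{-1}F\cap2\B|\le C|F||W|.\label{eq:pre}
\end{equation}
Round the semi-axes of the ellipse $\Pi\mathcal E$ up to numbers $b_1\ge b_2$ in $\{1,2,4,\dots\}$. Each has $O(L)$ possible values. Fix one pair $(b_1,b_2)$.

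Suppose that $\mathcal G$ holds and $T\subset W$. Then $|\Pi Y|\le1$ and $|\Pi_0v|\le4$. Given $(m,K)$, the vectors $\Pi Y$ and $\Pi_0v$ are independent Gaussians, whose principal standard deviations are the semi-axes of $\Pi\mathcal E$. So these two inequalities hold with conditional probability at most $C(b_1b_2)^{-2}$.

Moreover, $|\xi|\le r$ and $|\Pi Y|\le1$ force $\Pi\mathcal E$ into a $Cb_1\times Cb_2$ rectangle centered at the origin. After increasing $C$, its orientation can be taken from $b_1/b_2$ equally spaced angles. This is a condition on $(m,K)$ alone. By Eq.~\eqref{eq:pre} and the hypothesis, it has probability at most $(b_1/b_2)\,C\mu b_1b_2|W|$.

The pair $(b_1,b_2)$ thus contributes at most $C\mu|W|/b_2^2$. Summing over pairs proves Eq.~\eqref{eq:tubefrost}.

\emph{Sampling.} Draw $k=\lceil1/(L\mu\delta^2)\rceil$ independent tubes from the law of $T$ given $\mathcal G$. The expected number inside a convex $W$ is at most $C|W|\delta^{-2}$. By the Chernoff bound and a union bound over the net, there is a sample in which every convex $W$ contains at most $CL|W|\delta^{-2}$ tubes.

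A tube that shares half of its volume with another lies in a fixed dilate of it. So we can keep $ck/L$ essentially distinct tubes, and by pigeonholing we can assume that they lie in one unit ball. The Wang--Zahl theorem gives
\[
|B|\ge c\,\delta^\epsilon k\delta^2/L^2\ge c\,\delta^\epsilon/(L^3\mu).
\]
For small $\delta$, this contradicts $|B|\le\delta^{2\epsilon}/\mu$.
\end{proof}

The next lemma says that a mixture in $\R^3$ splits into nearly disjoint clusters, each of which nearly fills an ellipsoid.

\begin{lem}\label{lem:cluster}
For a mixture in $\R^3$ with $\delta^2\Id/2\preceq K\preceq\Id$, there are a discrete function $V$ of $(m,K)$ and matrices $\Gamma_V\succeq K$ such that, with $e=\frac12\E\ln\det\Gamma_V$,
\[
h(Y|V)\le e+C,\qquad h(Y)\ge H(V)+e-o(L).
\]
\end{lem}

\begin{proof}
Let $a$ be the power of two with $a/2<\|K\|^{1/2}\le a$. Let $J$ record $a$ and the cube of the grid $a\mathbb Z^3$ that contains $m$. Then $H(J)<\infty$. There are $O(L)$ values of $a$, and the integer offset between the cubes of $m$ and $Y$ has bounded second moment. Hence $H(J|Y)\le\ln(CL)$, and
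\[
h(Y)\ge h(Y|J)+H(J)-\ln(CL).
\]
It therefore suffices to prove the lemma given each value of $J$, and to include $J$ in $V$. After translating and dividing by $a$, we may assume that $|m|\le1$ and $1/4<\|K\|\le1$.

Take the net for $2\B$ and define $V$ greedily. At step $j$, choose a member $W_j$ that maximizes $\Pr(\text{not yet assigned},\ \mathcal E\subset W)/|W|$, and assign $V=j$ on that event. The process ends after at most $\delta^{-C}$ steps. Write $W_j$ as a translate of $\Gamma_j^{1/2}\B$. The inclusion $\mathcal E\subset W_V$ gives $K\preceq\Gamma_V$ and $m\in W_V$. So the covariance of $Y$ given $V$ is at most $2\Gamma_V$, which proves the first claim.

Put $\mu_j=\Pr(V=j)/|W_j|$ and $U=\lceil\ln\mu_V\rceil$. Then $\E|U|\le H(V)+CL\le CL$, so $H(U)\le\ln(CL)$. Consider the first step $j$ with $\lceil\ln\mu_j\rceil=u$. Maximality at that step, together with the property of the net, gives
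\[
\Pr(\mathcal E\subset W\mid U=u)\le Ce^u|W|/\Pr(U=u)
\]
for every convex $W$, where $e^u$ is the exponential. Lemma~\ref{lem:frost} now yields
\[
h(Y)\ge h(Y|U)\ge-\E U-H(U)-o(L).
\]
Since $-\E\ln\mu_V=H(V)+e+\ln|\B|$, the second claim follows.
\end{proof}

Let $d=3$, and let $Q$ have leakage at most $R$. Apply Lemma~\ref{lem:cluster} given each value of $Q$, and let $e$ now denote the average over $Q$. The group $A=\{s:K_s\preceq\Gamma_{Q,V}\}$ contains $S$, and $\E\psi(A)\ge-e$. The two claims of the lemma give
\[
H(V|Q,Y)=H(V|Q)+h(Y|Q,V)-h(Y|Q)\le o(L).
\]
Therefore
\begin{equation}
I(A;S)\le I(Q,Y;S)+H(V|Q,Y)\le R+o(L).\label{eq:l1}
\end{equation}
We also have $I(A;S)\le I(Q;S)+H(V|Q)$. The second claim of the lemma then gives
\begin{align}
I(Q;Y)-I(Q;S)&\le-e-H(V|Q)-I(Q;S)+o(L)\nonumber\\
&\le\E\psi(A)-I(A;S)+o(L).\label{eq:l2}
\end{align}
By Eqs.~\eqref{eq:chain} and \eqref{eq:psi}, the prediction is at most $G(r)+R+o(L)-r$, where $r=I(A;S)\le R+o(L)$. It is also at most $\Imax$. This proves the theorem for $d=3$.

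For $d<3$, append independent target coordinates that every source observes in unit noise. This changes neither the prediction nor the leakage of $Q$. By Fischer's determinant inequality, it increases $\psi(A)$ by at most $\ln2$. So Eqs.~\eqref{eq:l1} and \eqref{eq:l2} hold for the original system as well. \qed

\subsection*{Proof of Theorem~\ref{thm:kak}}

\emph{From $\Kak(d)$ to Eq.~\eqref{eq:sat}.}
Let $N=\Sigma_S^{1/2}\xi'$ for a fresh standard normal $\xi'$. We show that
\begin{equation}
h(Y|Q)\ge h(N|Q)-o(L).\label{eq:center}
\end{equation}
This suffices. Indeed, $h(N|Q)\ge h(N)-I(Q;S)$, so Eqs.~\eqref{eq:chain} and \eqref{eq:center} bound prediction minus leakage by $h(Y)-h(N)+o(L)$. On the other hand,
\[
\Imax-I(Z;S|Y)=h(Z|S)-h(N)\ge h(Y)-h(N).
\]
Hence $\RB(R)\le R+\Imax-I(Z;S|Y)+o(L)$, which implies Eq.~\eqref{eq:sat}.

To prove Eq.~\eqref{eq:center}, condition on $Q=q$ throughout, and let $f$ and $p$ be the densities of $Y$ and $N$. Fix $\epsilon>0$. For $\theta>0$, put $B=\{f>\theta\delta^{-2\epsilon}\}$, so that $|B|\le\delta^{2\epsilon}/\theta$. We claim that
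\begin{equation}
\Pr(Y\in B,\ p(N)\le\theta)\to0\quad\text{as }\delta\to0,\label{eq:level}
\end{equation}
uniformly in $\theta$, $q$, and the system.

Fix $\lambda>0$, and choose $r$ with $\Pr(|\xi'|>r)\le\lambda$. Call $(m,s)$ \emph{heavy} if $\mathcal N(m,K_s)$ gives $B$ probability at least $\lambda$. Let $\Omega$ be the union of the ellipsoids $r\Sigma_s^{1/2}\B$ over heavy pairs. For $x$ in such an ellipsoid, the $\delta$-neighborhood of the segment $[0,x]$ lies in $\sqrt2(r+1)K_s^{1/2}\B$. By Eq.~\eqref{eq:shift}, $B$ has density at least $\lambda^2e^{-2(r+1)^2}$ in some translate of this neighborhood.

For $2\delta\le\rho\le r$, take a maximal $(\delta/\rho)$-separated set of directions $w$ with $\rho w\in\Omega$, and let $k$ be its size. After rescaling by $\rho$, $\Kak(d)$ gives $|B|\ge c\,\delta^\epsilon k\rho\delta^{d-1}$. Since $\Omega$ is star-shaped,
\[
|\Omega\cap\{\rho\le|x|\le2\rho\}|\le Ck\rho\delta^{d-1}\le C\delta^{-\epsilon}|B|.
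\]
The case $x=0$ shows that $|\Omega\cap2\delta\B|\le C|B|$. Summing over dyadic shells gives $|\Omega|\le CL\delta^{-\epsilon}|B|$.

The event in Eq.~\eqref{eq:level} requires that $Y\in B$ with $(m,S)$ not heavy, or that $|\xi'|>r$, or that $N\in\Omega$ with $p(N)\le\theta$. Its probability is therefore at most $2\lambda+\theta|\Omega|\le2\lambda+CL\delta^\epsilon$. As $\lambda$ is arbitrary, the claim follows.

Since $\E|N|^2\le d$, comparison with the standard normal density gives $\E[\ln(1/p(N))]_+\le C$. So $\delta<p(N)\le\delta^{-d}$ with probability tending to $1$. Apply Eq.~\eqref{eq:level} to the boundedly many levels $\theta=\delta^{j\epsilon}$, $j\in\mathbb Z$, that cover this range. With probability tending to $1$, we get $f(Y)\le\delta^{-3\epsilon}p(N)$. On the remaining event, use $f\le\delta^{-d}$. Then
\[
h(N)-h(Y)=\E\ln\frac{f(Y)}{p(N)}\le4\epsilon L
\]
for small $\delta$. This proves Eq.~\eqref{eq:center}.

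\smallskip
\emph{The converse.}
Let $T_1,\dots,T_n$ be $\delta$-tubes with centers $a_s$ and $\delta$-separated directions $v_s$. Suppose that $|B\cap T_s|\ge\lambda|T_s|$ for all $s$, and that $\kappa=|B|/(n\delta^{d-1})<1$. Take the system \eqref{eq:needle} with uniform $\nu$, and let $p_s\le\delta^{1-d}$ be the density of $N_s$.

The variable $Q=Z+a_S$ has prediction $\Imax$. Its leakage is $\ln n-H(S|D)$, where $D=N_S+a_S$. The leakage of $Z$ is $\ln n-H(S|N_S)$. So
\[
I(Z;S|Y)-R^*\ge H(S|D)-H(S|N_S).
\]
At most $C(1+j/|x|)^{d-1}$ of the lines $\R v_s$ pass within $j\delta$ of a point $x$. Hence $\sum_sp_s(x)\le C\delta^{1-d}(1+1/|x|)^{d-1}$. The component of $N_S$ along $v_S$ is standard normal, so $\E\ln(1+1/|N_S|)\le C$. It follows that
\[
H(S|N_S)=\E\ln\frac{\sum_sp_s(N_S)}{p_S(N_S)}\le C.
\]

Next, put $F(x)=\sum_sp_s(x-a_s)$, so that $D$ has density $F/n$. Since $p_s(x-a_s)\ge c\,\delta^{1-d}$ on $T_s$, we have $\Pr(D\in B)\ge c\lambda$. The part of $B$ where $F\le\kappa^{-1/2}\delta^{1-d}$ has probability at most $\sqrt\kappa$. In
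\[
H(S|D)=\E\ln\frac{F(D)}{p_S(D-a_S)},
\]
the integrand is nonnegative, and it is at least $\frac12\ln(1/\kappa)$ on the rest of $B$. Therefore
\begin{equation}
I(Z;S|Y)-R^*\ge\tfrac12(c\lambda-\sqrt\kappa)\ln(1/\kappa)-C.\label{eq:gap}
\end{equation}

If $\Kak(d)$ fails for some $\epsilon,\lambda$, there is a sequence of such families with $\kappa\delta^{-\epsilon}\to0$. Since $\kappa\ge c\lambda\delta^{d-1}$, we have $\delta\to0$ along it. The right side of Eq.~\eqref{eq:gap} is then eventually at least a positive multiple of $L$, so Eq.~\eqref{eq:sat} fails.

For the last statement of the theorem, let $B$ be the $\delta$-neighborhood of a compact Besicovitch set, and take a maximal set of directions. Then $\lambda=1$ and $\kappa\le C|B|\to0$, so the right side of Eq.~\eqref{eq:gap} diverges. \qed

\subsection*{Proof of Eq.~\eqref{eq:grpsat}}

If $\Ig(R)=\Imax$, there is a random group with $R\ge\Imax-\E I_\cap(A)+I(A;S)$. Draw it independently of $N_S$ given $S$. Given $A$, the covariance of $N_S$ is at most $\Gamma_A$, so
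\begin{align*}
I(Z;S|Y)&=I(N_S;S)\le I(A;S)+I(N_S;S|A)\\
&\le I(A;S)+\tfrac12\E\ln\det\Gamma_A-\tfrac12\E\ln\det\Sigma_S.
\end{align*}
By Eq.~\eqref{eq:Gamma} and $\Imax\ge-\frac12\E\ln\det\Sigma_S$, this is at most $R+C$. \qed

\end{document}
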